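\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\Tc}{T_{\mathrm{cvx}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Limits of Linear Speedup in Saddle-Point Escape\\ for Symmetric and Asymmetric Combination Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed network and for vanishing step-sizes, the diffusion strategy is known to escape saddle-points with a speedup that is linear in the number of agents. We determine how far this speedup extends. Consider agents that share a strict-saddle cost and a starting point, and any connected combination policy whose nonzero weights are bounded below. Up to logarithmic factors, the optimal number of iterations is the sum of the strongly-convex complexity and the mixing time of the policy, whenever this sum improves on non-cooperative learning. Otherwise there is no speedup. The result allows non-reversible policies and unequal noise levels. On rings, planar tori and binary trees, the speedup grows linearly up to a critical network size and then falls back to one. On every homogeneous network, isotropic gradient noise suffices to delay every single agent. Asymmetric policies can overcome this limit even when all agents are identical. On a binary tree, we show that one is exponentially faster than the Metropolis rule, which is optimal in the small step-size limit.
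\end{abstract}

\section{Introduction and Related Work}
We study $K$ agents that minimize a common cost $J:\R^M\to\R$. At time $i$, agent $k$ observes the stochastic gradient $\nabla J(w)+\s_{k,i}(w)$. All agents start from the same point $w_0$ and run the diffusion strategy~\cite{Sayed14}:
\begin{equation}\label{eq:diffusion}
\w_{k,i}=\sum_{\ell=1}^K a_{\ell k}\Big(\w_{\ell,i-1}-\mu\nabla J(\w_{\ell,i-1})-\mu\,\s_{\ell,i}(\w_{\ell,i-1})\Big).
\end{equation}
The combination policy $A=[a_{\ell k}]$ is nonnegative and its columns sum to one. Its Perron vector $p$ is the probability vector with $Ap=p$. Because the cost is common, changing $A$ does not change the objective, and policies can be compared directly.

Vlaski and Sayed~\cite{VS20} showed that, after a normalization of the step-size, the time to escape a strict saddle-point scales with $\sum_k p_k^2\sigma_k^2$, where $\sigma_k$ is the noise level at agent $k$. They concluded that symmetric policies give a $K$-fold speedup and that the Metropolis--Hastings rule is optimal. These conclusions hold when $\mu$ is small relative to a fixed network. However, the normalization makes $\mu$ proportional to $K$, while larger networks typically mix more slowly. This leaves open how much speedup a given policy delivers at a given accuracy, and which policy to use.

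We answer the first question up to logarithmic factors. Let $T(A,\eps)$ be the number of iterations that~\eqref{eq:diffusion}, with its best step-size, needs to bring all agents to excess cost $\eps^2$ on strict-saddle problems. Let $\Tc$ be the corresponding number for strongly-convex problems, and let $\tm$ be the mixing time of $A$. Theorem~\ref{th:law} states that
\begin{equation}\label{eq:informal}
\min\{\Tc+\tm,\ \Tc/\eps\}\ \lesssim\ T(A,\eps)\ \lesssim\ \Tc+\tm .
\end{equation}
The quantity $\Tc/\eps$ is at least of the order of the non-cooperative time. Hence~\eqref{eq:informal} determines $T(A,\eps)$ whenever cooperation helps at all. We do not determine it beyond that range.

The term $\tm$ arises because distant parts of the network can leave a saddle-point in different directions. Averaging then pulls the agents off the set of minimizers, even though they are never required to agree. Theorem~\ref{th:hom} shows that isotropic noise produces this effect at every agent of every homogeneous network. For the second question, Theorem~\ref{th:asym} constructs an asymmetric policy that is optimal up to logarithms on all bounded-degree graphs of polylogarithmic diameter. Theorem~\ref{th:tree} shows that its advantage over the Metropolis rule can be exponential.

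\subsection{Related Works}
Linear speedup toward first-order stationary points was established in~\cite{Lian17}, and its dependence on the network was refined in~\cite{Koloskova20,LiWai24,TKS26}. Second-order guarantees for diffusion appear in~\cite{VS21,VS20}. These non-convex results are upper bounds. Network-dependent lower bounds such as~\cite{LuDeSa21} place different costs at distant agents. For a common convex cost, Vogels, Hendrikx and Jaggi~\cite{VHJ22} showed that an effective number of neighbors replaces the spectral gap, so that even infinite networks are useful. They posed the non-convex extension as an open direction. Our $\Tc$ is a variant of their quantity, and~\eqref{eq:informal} identifies what must be added to it in the presence of saddle-points.

We borrow several ideas. The upper bound adapts the coupling and localization arguments of~\cite{Jin21}. The formation of domains after an unstable state is classical in physics~\cite{Kibble76}, and the Gaussian comparison in Theorem~\ref{th:hom} is a discrete form of the large-dimension limit reviewed in~\cite{Bray94}. Lemma~\ref{lem:plateau} is in the spirit of~\cite{Fournier77}, and Lemma~\ref{lem:var}(c) is a standard resistance estimate~\cite{BCK05}. Pinning of deterministic bistable fronts on lattices and trees is studied in~\cite{Keener87,KKM12}. Our asymmetric policy is a leader--follower network~\cite{YS16}. It is related to the activation of a subset of agents in~\cite{TS25}, which assumes that any two agents can communicate.

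\section{Modeling Conditions}
Let $P=A^{\mathsf T}$, which is the transition matrix of a random walk on the agents. It acts on a collection $x=(x_k)$ by $(Px)_k=\sum_\ell P(k,\ell)x_\ell$. Other maps are applied to collections agent by agent. Two agents are \emph{neighbors} if either gives positive weight to the other. Define
\[
d_t(k,\ell)=\tfrac12\sum_j|P^t(k,j)-P^t(\ell,j)|,\qquad \tm=\min\{t\ge1:\max_{k,\ell}d_t(k,\ell)\le\tfrac12\}.
\]
The distance $d_t(k,\ell)$ is non-increasing in $t$ and is at most $2^{-\lfloor t/\tm\rfloor}$~\cite{LP17}.

\begin{assumption}[\textbf{Combination policy}]\label{as:A}
All diagonal entries and all nonzero entries of $A$ are at least $a>0$, and $\tm<\infty$.
\end{assumption}
\noindent The lower bound on the weights is standard~\cite{NO09} and holds for the usual rules on bounded-degree graphs. Given the self-loops, $\tm$ is finite for every strongly-connected network. Finiteness implies that the neighbor graph is connected and that $p$ is unique.

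\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
The gradient of $J$ is $\delta$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $J(w_0)-J^o\le\Delta$, where $J^o=\inf J$.
\end{assumption}

\begin{assumption}[\textbf{Strict-saddle landscape}]\label{as:saddle}
Every $w$ satisfies
\[
\|\nabla J(w)\|^2\ge\nu\,(J(w)-J^o)\qquad\text{or}\qquad\lambda_{\min}(\nabla^2J(w))\le-\tau .
\]
\end{assumption}
\noindent This quantifies the property that every stationary point is a global minimizer or a strict saddle-point~\cite{Ge15}.

\begin{assumption}[\textbf{Gradient noise process}]\label{as:noise}
We have $\s_{k,i}(w)=\widehat{\s}_{k,i}(w)+\bv_{k,i}$, where all $\widehat{\s}_{k,i}(\cdot)$ and $\bv_{k,i}$ are independent. The random function $\widehat{\s}_{k,i}(\cdot)$ has zero mean and is $\delta$-Lipschitz, and $\bv_{k,i}\sim\mathcal N(0,\sigma_o^2I)$. For all $w$,
\[
\E\exp\big(\|\s_{k,i}(w)\|^2/\sigma_k^2\big)\le e,\qquad\text{where } 0<\sigma_o\le\sigma_k\le1 .
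\]
\end{assumption}
\noindent This noise model follows~\cite{Jin21} rather than the moment conditions of~\cite{VS20}. The floor $\sigma_o$ will enter only through its logarithm. The exponential bound holds for centered Gaussian noise of total variance at most $\sigma_k^2/4$. It also holds for a vector of norm at most $\sigma_k/2$ plus such noise of total variance at most $\sigma_k^2/8$.

We fix $a$, $\delta\ge1$, $\rho\ge4$, $\Delta\ge\frac16$ and $\nu,\tau\in(0,\frac13]$. The symbols $c,C$ denote positive constants that depend only on these numbers and may change from line to line. The accuracy $\eps$ is below a sufficiently small constant. A \emph{problem} is a cost, a starting point and a noise process, in any dimension, that satisfy Assumptions~\ref{as:smooth}--\ref{as:noise}.

\begin{definition}[Settling time]
A point is \emph{accurate} if $J(w)-J^o\le\eps^2$. A step-size $\mu\in(0,\frac1{2\delta}]$ \emph{settles by time $T$} if, on every problem, with probability at least $3/4$, all agents are accurate at all times $T\le i\le2T$. We denote by $T(A,\eps)$ the smallest $T$ by which some step-size settles.
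\end{definition}
\noindent Accurate points are approximately second-order stationary. Indeed, a step along the gradient, or along an eigenvector of the Hessian with eigenvalue $-\gamma<0$, shows that
\begin{equation}\label{eq:sosp}
J(w)-J^o\ge\frac{\|\nabla J(w)\|^2}{2\delta},\qquad J(w)-J^o\ge\frac{2\gamma^3}{3\rho^2}.
\end{equation}

\section{Convergence Analysis}
\subsection{Noise Variance Relations}
The noise that reaches agent $k$ through $t$ combination steps is measured by $q_k(t)=\sum_\ell P^t(k,\ell)^2\sigma_\ell^2$. We define
\begin{equation}
Q(n)=\max_k\sum_{t=1}^nq_k(t),\qquad \Tc=\min\{n\ge1:Q(n)\le\eps^2n^2\}.
\end{equation}
Section~\ref{sec:norm} verifies that $\Tc$ is the strongly-convex complexity. For symmetric $A$ we also write $z_k(t)=\sum_\ell P^t(k,\ell)^2=P^{2t}(k,k)$, which is non-increasing in $t$.

\begin{lemma}[\textbf{Variance bounds}]\label{lem:var}
\begin{enumerate}
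\item[(a)] We have $a\sigma_{\max}/\eps\le\Tc\le\lceil\eps^{-2}\rceil$.
\item[(b)] Any $n$ consecutive terms of $q_k(\cdot)$ sum to at most $Q(n)$. If $Q(n)\le B\eps^2n^2$ for an integer $B$, then $\Tc\le Bn$.
\item[(c)] If $A$ is symmetric and at least $b$ agents lie within distance $r$ of $k$, then $z_k(t)\le2/b+Cr/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $a^2\sigma_{\max}^2\le Q(n)\le n$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
q_k(m+t)\le\sum_jP^m(k,j)\,q_j(t).
\end{equation}
This gives the first claim in (b), and hence $Q(Bn)\le BQ(n)\le\eps^2(Bn)^2$.

For (c), let $f=P^{2t}(k,\cdot)$ and $z=f_k$. Some $\ell$ within distance $r$ has $f_\ell\le1/b$. If $z>2/b$, the Cauchy--Schwarz inequality along a path from $k$ to $\ell$ gives $z^2/4\le(r/a)f^{\mathsf T}(I-P)f$. The eigenvalues of $P$ lie in $[2a-1,1]$, where $(1-x)x^{2t}\le C/t$. Therefore $f^{\mathsf T}(I-P)f\le Cz/t$.
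\end{proof}

The next lemma turns~\eqref{eq:diffusion} into a recursion with small gradient errors. Write $\s_i=(\s_{k,i}(\w_{k,i-1}))_k$ and set
\[
\bxi_0=0,\qquad\bxi_i=P\big((1-\mu)\bxi_{i-1}-\mu\s_i\big),\qquad\y_i=\w_i-\bxi_i .
\]

\begin{lemma}[\textbf{Noise filtering}]\label{lem:filter}
We have
\begin{equation}\label{eq:y}
\y_{i+1}=P\big(\y_i-\mu\nabla J(\y_i)+\mu e_i\big),\qquad\|e_{k,i}\|\le(1+\delta)\|\bxi_{k,i}\|.
\end{equation}
For every $n\ge1$ and $x\ge0$, with $V=\mu^2Q(n)(1+\frac1{\mu n})$,
\begin{equation}\label{eq:tail}
\Pr\big\{\|\bxi_{k,i}\|\ge(1+x)\sqrt{2V}\big\}\le e^{-x^2/3}.
\end{equation}
\end{lemma}
\begin{proof}
Relation~\eqref{eq:y} holds with $e_i=\bxi_i+\nabla J(\y_i)-\nabla J(\w_i)$. For~\eqref{eq:tail} we use the following inequality~\cite{JN08}. If $X_j$ are Euclidean martingale differences and $\E[\exp(\|X_j\|^2/b_j^2)\mid\text{past}]\le e$ for deterministic $b_j$, then $\|\sum_j X_j\|\ge(1+x)(2\sum_j b_j^2)^{1/2}$ has probability at most $e^{-x^2/3}$. We apply it to
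\[
\bxi_{k,i}=-\mu\sum_{t=1}^i(1-\mu)^{t-1}\sum_\ell P^t(k,\ell)\,\s_{\ell,i-t+1}.
\]
Grouping the times into blocks of length $n$ and using Lemma~\ref{lem:var}(b) gives $\sum_j b_j^2\le\mu^2Q(n)\sum_{j\ge0}(1-\mu)^{2jn}\le V$.
\end{proof}

\subsection{Performance Guarantees}
Let $L=\log(K\tm/(\eps\sigma_o))$. Since $\eps$ is small, $L$ exceeds any prescribed constant. In this subsection we take
\begin{equation}\label{eq:params}
\mu=\frac1{L^6(\Tc+\tm)},\qquad m=\lceil C_1L/\mu\rceil,\qquad r=\frac1{10\rho\mu m},
\end{equation}
where $C_1$ is a large constant. Note that $\log(1/\mu)\le CL$ and that $r$ is of order $1/L$.

\begin{lemma}[\textbf{Leaving a strict saddle-point}]\label{lem:escape}
Condition on the history up to time $j$, and let $x$ be a point with $\lambda_{\min}(\nabla^2J(x))\le-\tau$. With probability at least $1/4$, some $\w_{k,i}$ with $j\le i\le j+m$ lies outside the ball of radius $r$ around $x$.
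\end{lemma}
\begin{proof}
Let $H=\nabla^2J(x)$ have smallest eigenvalue $-\gamma$ with unit eigenvector $u$, and put $\theta=\sigma_o/(2\sqrt K)$. Construct a second run by replacing every $\bv_{k,j+1}$ with $\bv_{k,j+1}-\theta u$ and keeping all other randomness. The total shift has norm $\sigma_o/2$, so the laws of the two runs are within $1/4$ in total variation.

Let $D_t$ be the difference of the runs at time $j+t$. Then $D_{k,1}=\mu\theta u$. Until either run leaves the ball,
\[
D_{t+1}=P\big((I-\mu H)D_t+\mu X_t+\mu Y_t\big),\qquad\|X_{k,t}\|\le\rho r\|D_{k,t}\|,\quad\|Y_{k,t}\|\le\delta\|D_{k,t}\|,
\]
where $Y_t$ has zero conditional mean. After the first exit, continue this recursion with $X_t=Y_t=0$. Put $\widehat D_t=D_t/(\mu\theta(1+\mu\gamma)^{t-1})$ and $U=\max_{k,\,t\le m}(\E\|\widehat D_{k,t}-u\|^2)^{1/2}$. We unroll the recursion, using $\|I-\mu H\|=1+\mu\gamma$ and the orthogonality of martingale differences, and obtain
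\[
U\le(\mu m\rho r+\mu\delta\sqrt m)(1+U)\le\tfrac15(1+U).
\]
Thus $U\le\frac14$. With probability at least $3/4$ we then have $\|D_{1,m}\|\ge\frac12\mu\theta(1+\mu\tau)^{m-1}$, which exceeds $2r$ for large $C_1$. In that case one of the runs has left the ball. The two exit probabilities sum to at least $3/4$ and differ by at most $1/4$.
\end{proof}

\begin{theorem}[\textbf{Upper bound}]\label{th:upper}
For the step-size~\eqref{eq:params}, there is $T\le CL^{10}(\Tc+\tm)$ such that, on every problem and with probability at least $1-2e^{-L}$, all agents are accurate at all times $T\le i\le2T$.
\end{theorem}
\begin{proof}
Let $N=\lceil C_2L^3\rceil$ for a large constant $C_2$, and let $T=2Nm$. Apply~\eqref{eq:tail} with $n=\Tc$, so that $V\le2\mu\Tc\eps^2$. By a union bound, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:good}
\|\bxi_{k,i}\|\le\eta:=C\eps L^{-5/2}\qquad\text{for all $k$ and $i\le2T$.}
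\end{equation}

\emph{Disagreement and descent.} Assume~\eqref{eq:good}. The map $P^t$ multiplies the diameter of a collection by at most $\max_{k,\ell}d_t(k,\ell)$. By~\eqref{eq:y}, the largest diameter $D$ of the collections $\y_i$, $i\le2T$, therefore satisfies $D\le2\mu\tm(\delta D+C\eta)$. Hence $D\le\eta$. The centroid $\y_{c,i}=\sum_kp_k\y_{k,i}$ is thus within $2\eta$ of every $\w_{k,i}$, and it follows gradient descent with gradient errors of norm at most $C\eta$. Since $\mu\delta\le\frac12$,
\begin{equation}\label{eq:descent}
J(\y_{c,i+1})\le J(\y_{c,i})-\frac\mu2\|\nabla J(\y_{c,i})\|^2-\frac{\|\y_{c,i+1}-\y_{c,i}\|^2}{4\mu}+C\mu\eta^2 .
\end{equation}

\emph{Passing the saddle-points.} Divide the first $Nm$ iterations into epochs of length $m$. Call an epoch with initial centroid $x$ \emph{active} if $\lambda_{\min}(\nabla^2J(x))>-\tau$ or if the exit in Lemma~\ref{lem:escape} occurs. Given the past, each epoch is active with probability at least $1/4$. By the Azuma--Hoeffding inequality, at least $N/8$ epochs are active with probability at least $1-e^{-L}$. We intersect this event with~\eqref{eq:good}.

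Let $c_0=\tau^3/(3\rho^2)$, and consider an active epoch with $J(x)-J^o\ge c_0$. If the centroid moves a distance $r/2$ from $x$, the negative terms in~\eqref{eq:descent} total at least $r^2/(16\mu m)\ge cL^{-3}$ in magnitude. If it does not, no exit occurs, and Assumption~\ref{as:saddle} gives $\|\nabla J(x)\|^2\ge\nu c_0$. The gradient norm then stays above a constant throughout the epoch, and the same lower bound holds. The error terms in~\eqref{eq:descent} total at most $CL^{-4}$ in any epoch. Since $cN/(8L^3)-CN/L^4>\Delta$ for large $C_2$, some epoch must start with $J(x)-J^o<c_0$.

\emph{Final phase.} By~\eqref{eq:sosp}, the first alternative of Assumption~\ref{as:saddle} holds wherever $J-J^o<c_0$. There,
\[
J(\y_{c,i+1})-J^o\le(1-\mu\nu/2)\big(J(\y_{c,i})-J^o\big)+C\mu\eta^2 .
\]
The excess cost thus stays below $c_0$ and is at most $\eps^2/4$ for $T\le i\le2T$. Smoothness and~\eqref{eq:sosp} give $J(\w_{k,i})-J^o\le2(J(\y_{c,i})-J^o)+4\delta\eta^2\le\eps^2$.
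\end{proof}

\subsection{Performance Limits}
Our lower bounds use one non-convex cost, with a strict saddle-point at the origin and minimizers on the unit sphere:
\begin{equation}\label{eq:F}
F(u)=\tfrac16\big(\sqrt{1+3\|u\|^2}-2\big)^2,\qquad\nabla F(u)=-g(\|u\|)\,u,\qquad g(r)=\frac2{\sqrt{1+3r^2}}-1 .
\end{equation}
Put $\omega=\sqrt{1+3\|u\|^2}$. The Hessian has radial eigenvalue $1-2/\omega^3$ and tangential eigenvalue $1-2/\omega$, and the third derivative has norm at most $4$. If $\omega^3\le\frac32$, the radial eigenvalue is at most $-\frac13$. Otherwise, $\|\nabla F\|^2=2(1-\omega^{-2})F\ge F/3$. Thus $F$ with $w_0=0$ satisfies Assumptions~\ref{as:smooth} and~\ref{as:saddle} in every dimension.

Accurate points of $F$ satisfy $|\|u\|-1|\le2\eps$. The function $g$ is decreasing and $2$-Lipschitz. The gradient step $\Phi(u)=(1+\mu g(\|u\|))u$ has Jacobian eigenvalues in $[\frac12,\,1+\mu g(\|u\|)]$. On scalars, $\Phi$ is increasing and $\Phi(r)\ge\min\{r,1\}$ for $r\ge0$.

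The key property of the network is that, before it mixes, some signal still varies substantially within the region that one agent averages over. We write $\Var^t_k(x)$ for the variance of $x_\ell$ when $\ell$ is drawn from $P^t(k,\cdot)$. From now on $K\ge2$ and $\kappa=\lceil\log_2K\rceil$.

\begin{lemma}[\textbf{Local variation before mixing}]\label{lem:rough}
If $T\ge1$ and $(\kappa+1)T<\tm$, there are $f\in[-1,1]^K$ and an agent $k$ with
\[
\Var^T_k(P^Tf)\ge\beta:=\frac a{16\kappa}.
\]
\end{lemma}
\begin{proof}
We first find $1\le s\le\kappa$ and agents $k,\ell$ with
\begin{equation}\label{eq:pair}
d_{(s+1)T}(k,\ell)>\tfrac14,\qquad d_{sT}(k,\ell)\le1-a .
\end{equation}
Suppose there are none. For $s\le\kappa+1$, let $R_s$ be the smallest graph distance between two agents with $d_{sT}>\frac12$. Splitting a shortest path at its midpoint gives a pair at distance at most $\lceil R_{s+1}/2\rceil$ with $d_{(s+1)T}>\frac14$. By supposition, this pair has $d_{sT}>1-a\ge\frac12$. The two agents are not neighbors, because neighbors have $d_1\le1-a$. Hence $R_{s+1}\ge3$ and $R_{s+1}-1\ge2(R_s-1)$. This yields $R_{\kappa+1}>2^\kappa\ge K$, which is impossible.

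By~\eqref{eq:pair}, there is $f'\in[-1,1]^K$ such that the means of $x=P^Tf'$ under $P^{sT}(k,\cdot)$ and $P^{sT}(\ell,\cdot)$ differ by more than $\frac12$. These distributions share mass at least $a$, so the two variances sum to at least $a/8$. Say $\Var_k^{sT}(x)\ge a/16$. Let $X_t$ be the walk started at $k$. This variance is the sum of the mean-square increments of the martingale $(P^{(s-j)T}x)_{X_{jT}}$, $0\le j\le s$. Each of these $s$ terms is an average of quantities $\Var^T_{k'}(P^Tf)$ with $f=P^{(s-j-1)T}f'$. One such quantity is at least $a/(16s)$.
\end{proof}

\begin{theorem}[\textbf{Lower bound}]\label{th:lower}
Let $\sigma_o\le\sigma_{\min}(\eps/K)^7$. If a constant step-size settles by time $T$, then
\begin{equation}\label{eq:lower}
T\ge c\,\kappa^{-3}\min\{\Tc+\tm,\ \Tc/\eps\}.
\end{equation}
If any deterministic sequence of step-sizes $\mu_i\in[0,\frac1{2\delta}]$ settles by time $T$ in the same sense, then
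\begin{equation}\label{eq:schedule}
T\ge c\,\kappa^{-3}\min\{\tm,\ \sigma_{\max}/\eps^2\}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: noise limits the step-size.} Take $J(w)=w^2/2$ on $\R$, $w_0=\frac12$, and Gaussian noise of variance $\sigma_k^2/4$. Each $\w_{k,i}$ is Gaussian. For $T\le i\le2T$, settling forces its mean and standard deviation to be at most $C\eps$. In particular $T\ge1$. The noise of the last step alone gives
\begin{equation}\label{eq:mui}
\mu_i\le C\eps/\sigma_{\max}\qquad(T\le i\le2T).
\end{equation}
For a constant step-size the mean at time $T$ is $\frac12(1-\mu)^T$, so $T\ge n:=\lceil1/\mu\rceil$. The largest variance at time $T$ is then at least $c\mu^2Q(n)$. Lemma~\ref{lem:var}(b) gives
\begin{equation}\label{eq:mu}
\Tc\le C/\mu\le CT .
\end{equation}
We may therefore assume $(\kappa+1)T<\tm$ and $T\le2\eps^{-3}$, since otherwise both claims hold. We will show that
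\begin{equation}\label{eq:budget}
\eps\Big(1+\sum_{i=T+1}^{2T}\mu_i\Big)\ge c\,\kappa^{-3/2}.
\end{equation}
Together with~\eqref{eq:mu}, this gives~\eqref{eq:lower}. Together with~\eqref{eq:mui}, it gives~\eqref{eq:schedule} when $\eps\le\frac c2\kappa^{-3/2}$. For larger $\eps$, relation~\eqref{eq:schedule} follows from $T\ge1$.

\emph{Step 2: a problem in the plane.} Take $J=F$ on $\R^2$ and $w_0=0$. Let $f$, $k$ and $\beta$ be as in Lemma~\ref{lem:rough}, and put
\[
\theta^2=\frac{\sqrt\beta}4,\qquad r_0=\frac{\sigma_{\min}}{600KT},\qquad\zeta=C\sigma_o\sqrt{\log(KT)} .
\]
With probability at least $0.99$, $\|\bv_{\ell,i}\|\le\zeta$ for all $\ell$ and $i\le2T$. The condition on $\sigma_o$ makes $\zeta/\eps$ and $T\zeta/(\theta^3r_0)$ smaller than any prescribed constant.

Let $i_0$ be the first time with $\mu_i\ge1/(2T)$, and set $\widehat{\s}_{\ell,i}=0$ for $i\ne i_0$. For $i\le T$ with $i<i_0$, all iterates have norm at most $\zeta$. Settling thus requires $i_0\le T$. Set
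\[
\widehat{\s}_{\ell,i_0}=-\frac{r_0}{\mu_{i_0}}\,\boldsymbol b_\ell\,\big(1,\ \theta(P^{i_0-1}f)_\ell\big),
\]
where the $\boldsymbol b_\ell$ are independent, equal to $1-100K$ with probability $1/(100K)$, and equal to $1$ otherwise. This noise has zero mean and norm at most $\sigma_{\min}/2$, so Assumption~\ref{as:noise} holds. With positive probability, the bound $\zeta$ holds, all $\boldsymbol b_\ell$ equal $1$, and all agents are accurate on $[T,2T]$. Fix such an outcome.

\emph{Step 3: the saddle-point amplifies $f$.} At time $i_0$, agent $\ell$ is within $2\zeta$ of $r_0(1,\theta(P^{i_0}f)_\ell)$. Let $\Phi_i$ be the gradient step with step-size $\mu_i$, and define
\[
R_{i_0}=r_0\sqrt{1+\theta^2}+2\zeta,\qquad R_i=\Phi_i(R_{i-1})+\zeta .
\]
By induction, $R_i\ge r_0$ and $\|\w_{\ell,i}\|\le R_i$. Write $\w=(\w',\w'')$ and $h_i^\pm=(\w'_i\pm\w''_i/(2\theta))/R_i$. Because $g$ is decreasing, the gradient step multiplies every iterate by at least $\Phi_i(R_{i-1})/R_{i-1}$. Hence, as long as $h_{i-1}^\pm\ge0$,
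\[
h_i^\pm\ge(1-\zeta/r_0)\,Ph_{i-1}^\pm-\zeta/(\theta r_0)
\]
entrywise. Induction gives, for $i_0\le i\le T$,
\[
h_i^\pm\ge\frac{1\pm\frac12P^if}{\sqrt{1+\theta^2}}-\frac{C(i-i_0+1)\zeta}{\theta r_0}\ge1\pm\tfrac12P^if-\theta^2>0 .
\]
Since $h_i^++h_i^-\le2$, we also have $h_i^\pm\le1\pm\frac12P^if+\theta^2$. Subtracting, we find
\[
\big|\w''_{\ell,T}/(\theta R_T)-(P^Tf)_\ell\big|\le2\theta^2=\tfrac12\sqrt\beta .
\]
Accuracy implies $R_T\ge\frac12$. By Lemma~\ref{lem:rough}, $\Var_k^T(\w''_T)\ge\theta^2\beta/16=\beta^{3/2}/64$.

\emph{Step 4: averaging leaves the circle.} All iterates at time $T$ have norm at most $1+2\eps$, so
\[
\|(P^T\w_T)_k\|^2\le(1+2\eps)^2-\beta^{3/2}/64 .
\]
On $[T,2T]$ all gradients have norm at most $\sqrt2\,\eps$, and the noise after time $T$ has norm at most $\eps$. Thus $\w_{k,2T}$ is within $3\eps\sum_{i=T+1}^{2T}\mu_i$ of $(P^T\w_T)_k$. Since $\|\w_{k,2T}\|\ge1-2\eps$, we obtain~\eqref{eq:budget}.
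\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give our main result.

\begin{theorem}[\textbf{Settling time of a combination policy}]\label{th:law}
For every policy satisfying Assumption~\ref{as:A}, every noise profile $(\sigma_k)$ and every $\sigma_o\le\sigma_{\min}(\eps/K)^7$,
\[
c\,L^{-3}\min\{\Tc+\tm,\ \Tc/\eps\}\ \le\ T(A,\eps)\ \le\ C\,L^{10}\,(\Tc+\tm).
\]
\end{theorem}

Without cooperation, the noisiest agent needs about $1+\sigma_{\max}^2/\eps^2$ iterations. By Lemma~\ref{lem:var}(a), this is at most $C\Tc/\eps$. Up to logarithmic factors, then, either $T(A,\eps)=\Tc+\tm$ or the policy gives no speedup. By~\eqref{eq:schedule}, neither warm-up nor decay of the step-size restores a speedup once $\tm$ exceeds the non-cooperative time.

\section{Comparative Analysis}
\subsection{Step-Size Normalization}\label{sec:norm}
If $J$ is $\nu$-strongly convex with minimizer $w^o$, then~\eqref{eq:y} gives
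\[
\max_k\|\y_{k,i}-w^o\|\le(1-\mu\nu)^i\|w_0-w^o\|+C\max_{k,\,j<i}\|\bxi_{k,j}\|
\]
for any policy. By Lemma~\ref{lem:filter}, $\Tc$ iterations then suffice up to a power of $\log(K/\eps)$. By~\eqref{eq:mu}, order $\Tc$ iterations are necessary. Thus $\tm$ is the price of the saddle-points.

For a fixed network, $Q(n)/n\to\sum_kp_k^2\sigma_k^2$, and so $\eps^2\Tc\to\sum_kp_k^2\sigma_k^2$ as $\eps\to0$. In this limit,~\eqref{eq:params} recovers the normalization and the speedup of~\cite{VS20} up to logarithms. At finite accuracy, the step-size should stop growing when it reaches about $1/\tm$.

The inverse spectral gap cannot replace $\tm$. Consider a line in which every agent but the first gives weight $\frac12$ to itself and to its predecessor. The only eigenvalues are $1$ and $\frac12$, yet $\tm$ is of order $K$.

\subsection{Limits of Symmetric Combination Weights}
Take $\sigma_k=1$ and define the speedup as $\eps^{-2}/T(A,\eps)$. On a $d$-dimensional torus with uniform weights, standard random walk estimates give $q_k(t)\asymp K^{-1}+t^{-d/2}$ and $\tm\asymp K^{2/d}$. On a binary tree with Metropolis weights, Lemma~\ref{lem:var}(c) gives $q_k(t)\le2/K+C\kappa/t$, and $\tm\asymp K$~\cite{LP17}. Theorem~\ref{th:law} yields the following speedups, up to logarithms.
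\begin{center}
\begin{tabular}{llll}
\toprule
Network & Strongly-convex & Strict-saddle (while at least $1$) & No speedup for\\
\midrule
Ring & $\min\{K,\eps^{-2/3}\}$ & $\min\{K,\ \eps^{-2}K^{-2}\}$ & $K\ge\eps^{-1}$\\
Planar torus & $\min\{K,\eps^{-1}\}$ & $\min\{K,\ \eps^{-2}K^{-1}\}$ & $K\ge\eps^{-2}$\\
Binary tree & $\min\{K,\eps^{-1}\}$ & $\min\{K,\ \eps^{-2}K^{-1}\}$ & $K\ge\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
In the convex case the speedup saturates. With saddle-points it peaks and then disappears.

The proof of Theorem~\ref{th:lower} tailors the noise to the network and exhibits a single inaccurate agent. We now remove both features for a broad class of networks. Call $A$ \emph{homogeneous} if it is symmetric and $z_k(t)=z(t)$ does not depend on $k$. This includes all vertex-transitive graphs with uniform weights.

\begin{lemma}[\textbf{Decay before mixing}]\label{lem:plateau}
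Let $A$ be homogeneous, $\alpha=a^2/200$, $N\ge1$ and $2N<\tm$. Then $z(t+1)\le(1-\alpha/N)z(t)$ for all $t\le N$.
\end{lemma}
\begin{proof}
The sequence $z(t)=K^{-1}\operatorname{tr}P^{2t}$ is log-convex, so it suffices to prove $z(2N)\le(1-\alpha)z(N)$. Suppose otherwise. Consider the unit vectors $\psi_k=P^N(k,\cdot)/\sqrt{z(N)}$, with inner products $\phi_{k\ell}=P^{2N}(k,\ell)/z(N)\in[0,1]$. Let $h(x)=x(1-x)$. For every $j$,
\[
z(N)\sum_\ell h(\phi_{j\ell})=\sum_\ell P^{2N}(j,\ell)(1-\phi_{j\ell})=1-\frac{z(2N)}{z(N)}\le\alpha .
\]
Moreover, $h(\phi_{kj})\le h(\phi_{k\ell})+\|\psi_j-\psi_\ell\|=h(\phi_{k\ell})+\sqrt{2(1-\phi_{j\ell})}$. Averaging over $\ell$ with the weights $P^{2N}(j,\ell)\le z(N)$ gives $h(\phi_{kj})\le\alpha+\sqrt{2\alpha}<\frac3{16}$. Hence no $\phi_{kj}$ lies in $[\frac14,\frac34]$.

Next, $\sum_\ell P^2(j,\ell)(1-\phi_{j\ell})=1-z(N+1)/z(N)\le\alpha$. Neighbors have $P^2(j,\ell)\ge2a^2$, and therefore $\|\psi_j-\psi_\ell\|^2\le\frac1{200}$. As $j$ moves along a path from $k$, the value $\phi_{kj}$ starts at $1$ and cannot cross $[\frac14,\frac34]$. Thus $P^{2N}(k,j)\ge\frac34z(N)\ge\frac3{4K}$ for all $k,j$. This implies $\tm\le2N$, a contradiction.
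\end{proof}

\begin{theorem}[\textbf{Delay of every agent}]\label{th:hom}
Let $A$ be homogeneous and $\sigma_k=\sigma$. Take $J(u,x)=F(u)+\frac12\|x\|^2$ on $\R^M\times\R^M$, $w_0=0$, and i.i.d.\ noise $\mathcal N(0,\frac{\sigma^2}{8M}I)$, where $M$ exceeds a fixed polynomial in $K$, $1/\sigma$ and $1/\eps$. For every $\mu\in(0,\frac12]$, with probability at least $0.99$, no agent is accurate at any time
\[
i\le c_1\min\{\Tc+\tm,\ \Tc/\eps\},
\]
where $c_1>0$ is a constant.
\end{theorem}
\begin{proof}
Let $N$ be the integer part of the bound. We may assume $1\le N\le\eps^{-3}$. Put $\bar\sigma^2=\sigma^2/8$. The constants $C$ below do not depend on $c_1$.

\emph{Step 1: a Gaussian comparison.} Using the noise $\s^u_i$ of the first block, define
\[
\bar{\bu}_0=0,\qquad\bar{\bu}_i=P(\gamma_{i-1}\bar{\bu}_{i-1}-\mu\s_i^u),\qquad r_i^2=\E\|\bar{\bu}_{k,i}\|^2,\qquad\gamma_i=1+\mu g(r_i).
\]
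Each $\bar{\bu}_{k,i}$ is a centered isotropic Gaussian vector, and
\begin{equation}\label{eq:r}
r_i^2=\mu^2\bar\sigma^2\sum_{t=1}^i(\gamma_{i-t+1}\cdots\gamma_{i-1})^2z(t)
\end{equation}
does not depend on $k$. In particular $r_i^2\le\Phi(r_{i-1})^2+\mu^2\bar\sigma^2$, and induction gives $r_i\le2$. Since $z(t)\ge1/K$, relation~\eqref{eq:r} implies $\gamma_j\cdots\gamma_{i-1}\le2\sqrt K/(\mu\bar\sigma)$ for $1\le j\le i$.

Let $\chi=c\sigma\eps^6/\sqrt K$ and $M\ge C\chi^{-2}\log(K/\eps)$. By Gaussian concentration, with probability at least $0.99$,
\[
\big|\|\bar{\bu}_{k,i}\|-r_i\big|\le\chi,\qquad\|\bx_{k,i}\|^2\ge\tfrac12\E\|\bx_{k,i}\|^2\qquad\text{for all $k$ and $i\le N$.}
\]
On this event, the Jacobian bound for $\Phi$ shows that $E_i=\max_k\|\bu_{k,i}-\bar{\bu}_{k,i}\|$ obeys
\[
E_{i+1}\le\gamma_i\big(1+2(\chi+E_i)\big)E_i+6\mu\chi .
\]
As long as $\chi+E_j\le1/N$ for $j<i$, the bound on the products gives $E_i\le CN\chi\sqrt K/\sigma\le\eps^3/2$. By induction, $\chi+E_i\le\eps^3$ for all $i\le N$. It therefore suffices to show, for each $i\le N$, that $r_i\le1-4\eps$ or $\E\|\bx_{k,i}\|^2>4\eps^2$.

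\emph{Step 2: the radius stays below one.} Let $n=\lceil1/\mu\rceil$. For $i<n$, relation~\eqref{eq:r} gives $r_i^2\le e^2\mu\bar\sigma^2<\frac12$. For $i\ge n$ we have $\E\|\bx_{k,i}\|^2\ge c\mu^2Q(n)$. The only remaining case is thus $N\ge n$ and $\mu^2Q(n)\le C\eps^2$. In this case $\mu\sigma\le C\eps$, and $\Tc\le Cn\le CN$ by Lemma~\ref{lem:var}(b). For small $c_1$, the definition of $N$ then gives $2N<\tm$ and $N\le Cc_1/(\mu\eps)$. By Lemma~\ref{lem:plateau} and~\eqref{eq:r},
\[
r_i^2\le(1-\alpha/N)\,\Phi(r_{i-1})^2+C\mu\eps .
\]
If $r_{i-1}\le1-4\eps$, then $\Phi(r_{i-1})\le(1-4\eps)(1+8\mu\eps)$. For small $c_1$, the term $\alpha/N$ outweighs both terms of order $\mu\eps$, so $r_i\le1-4\eps$. Induction completes the proof.
\end{proof}

This bound loses no logarithms. On a ring with $\sigma=1$ and $K\ge\eps^{-7/6}$, every agent needs at least order $\eps^{-7/3}$ iterations. An isolated agent needs only $\eps^{-2}$, up to logarithms.

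\subsection{Benefit of Asymmetric Combination Weights}
The asymptotic criterion $\sum_kp_k^2\sigma_k^2$ favors asymmetry only when the noise levels differ. Theorem~\ref{th:law} replaces it with $\Tc+\tm$, under which asymmetry also helps identical agents.

\begin{theorem}[\textbf{Core-and-followers policy}]\label{th:asym}
Consider a connected graph with maximum degree $d$ and diameter $D$, and let $\sigma_k=1$ and $a=1/(2d)$. Some policy on this graph satisfies Assumption~\ref{as:A} and
\[
\Tc+\tm\le C\log(K/\eps)\Big(\frac1{K\eps^2}+\frac{\sqrt D}\eps+D\Big).
\]
Every policy on this graph that satisfies Assumption~\ref{as:A} has $\Tc+\tm\ge c\big(\frac1{K\eps^2}+\frac1\eps+D\big)$.
\end{theorem}
\begin{proof}
Take a breadth-first spanning tree, and let the \emph{core} be its first $n=\min\{K,\lceil1/(\eps\sqrt D)\rceil\}$ agents. Core agents give weight $a$ to their tree neighbors in the core and keep the rest. Every other agent gives weight $\frac12$ to itself and to its parent.

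The walk enters the core in expected time at most $2D$ and never leaves it. On the core the policy is symmetric. Lemma~\ref{lem:var}(c), applied to the core, and~\eqref{eq:jensen} give $q_k(t)\le2/n+CD/t$ for every agent. Summing over $t\le\lceil\eps^{-2}\rceil$ yields
\[
\Tc\le C\Big(\frac1{n\eps^2}+\frac{\sqrt{D\log(1/\eps)}}\eps\Big).
\]
The Cauchy--Schwarz inequality along the paths to the root shows that the core has spectral gap at least $a/(nD)$. Its eigenvalues are nonnegative, so $\tm\le CnD\log(2n)$. The choice of $n$ gives the first claim.

The second claim follows from $q_k(t)\ge1/K$, Lemma~\ref{lem:var}(a) and $\tm\ge D/2$.
\end{proof}

Up to logarithms, a bounded-degree graph therefore admits a policy of this class with a speedup exactly when $D\ll\eps^{-2}$. If $D$ is polylogarithmic, the policy above attains the optimal speedup $\min\{K,1/\eps\}$. In contrast, every symmetric policy on a complete binary tree has $\tm\ge cK$, because a single edge separates each half from the rest. By Theorem~\ref{th:law}, none of them gives a speedup once $K\ge\eps^{-2}$.

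\section{A Worked Example}
Beyond the range in which Theorem~\ref{th:law} is tight, the loss can be far larger than a missing speedup. Consider the complete binary tree with the Metropolis rule, which puts weight $\frac14$ on every edge. Take the scalar double well $J=F$, the starting point $w_0=0$, and i.i.d.\ noise $\mathcal N(0,\frac14)$. Let $\Lambda=\log K$.

\begin{theorem}[\textbf{Exponential slowdown of the Metropolis rule}]\label{th:tree}
Let $K$ be large. For every $\mu\in(0,\frac12]$ and every $i\le K/\Lambda^{10}$, with probability at least $c$,
\[
\frac1K\sum_{k=1}^KF(\w_{k,i})\ge c\,\Lambda^{-20}.
\]
\end{theorem}
\begin{proof}
The case $i=0$ is trivial. If $\mu\ge\Lambda^{-10}$, then given the past, $\w_{k,i}$ is Gaussian with variance at least $c\mu^2$. Each agent thus has $F(\w_{k,i})\ge c\mu^2$ with probability at least $\frac12$, which proves the claim. For smaller $\mu$, note that
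\begin{equation}\label{eq:second}
\max_k\E\w_{k,i}^2\le(1+\mu)^2\max_k\E\w_{k,i-1}^2+\mu^2 .
\end{equation}
The claim holds whenever the left side is $o(1)$, and in particular for $i\le1/\mu$. We may thus assume $\Lambda^{10}/K\le\mu\le\Lambda^{-10}$. Put $\lambda=\log(1/\mu)\le\Lambda$ and $\eta=\lambda^{-4/5}$. All $o(\cdot)$ terms refer to $K\to\infty$, uniformly in $\mu$.

The height of the walk above the leaves increases with probability $\frac14$ and decreases with probability $\frac12$, when these moves are possible. Started at a leaf, the walk is at height $j$ at a given time with probability at most $2^{-j}$, by the symmetry of $P$. For $t$ steps it therefore stays in a subtree of size $Ct$ with probability at least $\frac12$. Together with Lemma~\ref{lem:var}(c), this gives, for $t\le K$,
\begin{equation}\label{eq:ztree}
z_k(t)\ge c/t\quad\text{for leaves},\qquad z_k(t)\le C\log(2t)/t\quad\text{for all agents}.
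\end{equation}
The mean time to climb from height $j$ to $j+1$ is at most $8\cdot2^j$. Hence, in a subtree of height $m$, the walk avoids the root for $t$ steps with probability at most $2e^{-ct/2^m}$.

\emph{Step 1: distant leaves escape with opposite signs.} Let $\bar{\w}_0=0$ and $\bar{\w}_i=P((1+\mu)\bar{\w}_{i-1}-\mu\s_i)$, so that
\[
\Var\bar{\w}_{k,i}=\frac{\mu^2}4\sum_{t=1}^i(1+\mu)^{2(t-1)}z_k(t).
\]
Let $i_0$ be the first time this variance reaches $\eta^2$ at a leaf. The leaf variance is at most $C\mu(1+\mu)^{2i}$, and for $1/\mu\le i\le K$ it is at least $c\mu(1+\mu)^{2i}/i$. Therefore
\begin{equation}\label{eq:i0}
i_0\asymp\lambda/\mu,\qquad\mu^2(1+\mu)^{2i_0}\le C\lambda\eta^2 .
\end{equation}
For any agent and $j\le i_0$, we split the sum at $t=i_0/2$ and use~\eqref{eq:ztree}--\eqref{eq:i0} to get
\[
\Var\bar{\w}_{k,j}\le C\mu^2\lambda^2(1+\mu)^{j+i_0/2}+C\mu^2(1+\mu)^{2j}\le C\lambda\eta^2(1+\mu)^{j-i_0}.
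\]
The map $\Phi$ is $(1+\mu)$-Lipschitz, and $|\Phi(x)-(1+\mu)x|\le3\mu|x|^3$. Hence, for $i\le i_0$,
\[
\big(\E|\w_{k,i}-\bar{\w}_{k,i}|^2\big)^{1/2}\le C\mu(\lambda\eta^2)^{3/2}\sum_{j\le i_0}(1+\mu)^{(j-i_0)/2}\le C\eta\lambda^{-1/10}=o(\eta).
\]
With~\eqref{eq:second}, this shows $\max_k\E\w_{k,i}^2=o(1)$ for $i\le i_0+1/\mu$, which proves the claim for these times.

Let $m'$ be the least integer with $2^{m'}\ge\lambda^2/\mu$. There are at least $cK\mu/\lambda^2$ disjoint subtrees of height $m'$, which we call \emph{blocks}. In each block, fix leaves $k_+$ and $k_-$ in different halves. By symmetry, $P^{2t}(k_+,k_-)\le2^{1-m'}=o(1/i_0)$. The Gaussian variables $\bar{\w}_{k_\pm,i_0}$ thus have correlation $o(1)$. With probability at least $c$, both satisfy $\pm\bar{\w}_{k_\pm,i_0}\ge2\eta$.

Let $m$ be the least integer with $2^m\ge8/(\mu\eta)$, and let $\mathcal S_\pm$ be the subtree of height $m$ that contains $k_\pm$. Lemma~\ref{lem:filter} with $n=\lceil1/\mu\rceil$ has $V\le C\mu^2\lambda^2$. With probability $1-o(1)$, therefore,
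\begin{equation}\label{eq:xitree}
|\bxi_{k,i}|\le\Lambda^{-8}\quad(\text{all }k,\ i\le K),\qquad|\bxi_{k,i}|\le\mu\lambda^2\quad(k\in\mathcal S_\pm,\ i\le i_0).
\end{equation}
Call the block \emph{split} if~\eqref{eq:xitree} holds and $\pm\y_{k_\pm,i_0}\ge\eta$ for both signs. Each block is split with probability at least $c$. Hence, with probability at least $c$, a fraction $c$ of the blocks are split. Fix such an outcome. By~\eqref{eq:y}, $|\y_{k,i}|\le1+4\Lambda^{-8}$ for all $k$ and $i\le K$.

\emph{Step 2: each sign fills a subtree.} Consider $\mathcal S=\mathcal S_+$ in a split block, and let $\pi$ be an automorphism of $\mathcal S$. The difference $\y_{k,i}-\y_{\pi(k),i}$ vanishes at time $0$ and at the root of $\mathcal S$. We unroll~\eqref{eq:y} along the walk stopped at this root. For $i\le i_0$, relations~\eqref{eq:i0}--\eqref{eq:xitree} give
\[
|\y_{k,i}-\y_{\pi(k),i}|\le C\mu^2\lambda^2\sum_{t\le i_0}(1+\mu)^te^{-ct/2^m}\le C\lambda^3e^{-c\lambda^{1/5}}=o(\eta),
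\]
because the summands increase and $i_0/2^m\asymp\lambda^{1/5}$. Thus agents of $\mathcal S$ at equal heights agree up to $o(\eta)$.

Now $\y_{i_0}=P^{m^2}\y_{i_0-m^2}+O(\mu m^2)$. Let $k$ lie at depth $d$ below the root of $\mathcal S$. Couple the heights of the walks from $k$ and $k_+$ monotonically for $m^2$ steps. They coincide once the upper walk visits a leaf. The process $2^{\text{height}}$ is a martingale except for a drift of $\frac14$ at the leaves. The upper walk therefore reaches height $m$ with probability at most $2^{-d}+m^22^{-m}$. By its downward drift, it reaches neither $0$ nor $m$ with probability at most $4/m=o(\eta)$. It follows that
\[
\y_{k,i_0}\ge\y_{k_+,i_0}-4\cdot2^{-d}-o(\eta)\ge b_k:=\tfrac\eta2-4\cdot2^{-d}-200\mu(\tfrac23)^d .
\]

\emph{Step 3: the signs freeze.} We show that $\y_i\ge b$ on $\mathcal S$ for all $i_0\le i\le K$. At the root of $\mathcal S$ this is automatic, since there $b_k<-3$. At the other agents, direct computation gives
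\[
(Pb-b)_k=\tfrac{200}{24}\,\mu(\tfrac23)^d\quad(0<d<m),\qquad(Pb-b)_k=-2^{-m}-25\mu(\tfrac23)^m\quad(d=m).
\]
Since $F'$ is $1$-Lipschitz and $-F'(\eta/2)\ge\eta/4$, these agents also satisfy $-(PF'(b))_k\ge\eta/4-8(\frac23)^d$. Using $2^{-m}\le\mu\eta/8$ and $(\frac23)^m=o(\eta)$, we obtain $(P\Phi(b))_k\ge b_k+\mu\eta/10$. The error in~\eqref{eq:y} is at most $2\mu\Lambda^{-8}<\mu\eta/10$, and $\Phi$ is increasing. The inequality $\y_i\ge b$ therefore propagates. The same argument applies to $-\y$ on $\mathcal S_-$. Hence $\pm\y_{k_\pm,i}\ge\eta/3$ for all $i_0\le i\le K$.

\emph{Step 4: frozen signs force a bias.} At each of these times, every split block contains an edge, on the path from $k_+$ to $k_-$, across which $\y_i$ changes by at least $c\lambda^{-2}$. The same holds for $\psi=\Phi(\y_i)+\mu e_i$. Since $P$ is doubly stochastic,
\[
\sum_k\y_{k,i+1}^2=\sum_k\psi_k^2-\sum_k\Var_k^1(\psi)\le\sum_k\psi_k^2-cK\mu\lambda^{-6}.
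\]
From $|F'(y)|\le C|1-y^2|$ and $|\y_{k,i}|\le1+4\Lambda^{-8}$, we have $\psi_k^2\le\y_{k,i}^2+C\mu(1-\y_{k,i}^2)+C\mu\Lambda^{-8}$. The quantity $U_i=K^{-1}\sum_k(1-\y_{k,i}^2)\ge-C\Lambda^{-8}$ thus satisfies
\[
U_{i+1}\ge(1-C\mu)U_i+c\mu\Lambda^{-6}.
\]
Hence $U_i\ge c\Lambda^{-6}$ for $i_0+1/\mu\le i\le K$. Finally, $|\w_{k,i}-\y_{k,i}|\le\Lambda^{-8}$, and $F(w)\ge c(1-w^2)^2$ for $|w|\le2$. Jensen's inequality gives $K^{-1}\sum_kF(\w_{k,i})\ge c\Lambda^{-12}$.
\end{proof}

To compare the policies, take $\eps=\Lambda^{-11}$. By Theorems~\ref{th:upper} and~\ref{th:asym}, the core-and-followers policy on the same tree makes all agents accurate within $\Lambda^C$ iterations, with probability tending to one. An isolated agent also needs only $\Lambda^C$ iterations. The Metropolis rule minimizes $\sum_kp_k^2\sigma_k^2$, yet for every constant step-size it fails with constant probability at each of the first $K/\Lambda^{10}$ iterations.

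\begin{thebibliography}{99}\small
\bibitem{Sayed14} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Foundations and Trends in Machine Learning}, 2014.
\bibitem{VS20} S.~Vlaski and A.~H. Sayed, ``Linear speedup in saddle-point escape for decentralized non-convex optimization,'' arXiv:1910.13852, 2019.
\bibitem{Lian17} X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{Koloskova20} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{LiWai24} Q.~Li and H.-T. Wai, ``Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity,'' arXiv:2409.04092, 2024.
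\bibitem{TKS26} Y.~Takezawa, A.~Koloskova, and S.~U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{VS21} S.~Vlaski and A.~H. Sayed, ``Distributed learning in non-convex environments -- Part II: Polynomial escape from saddle-points,'' arXiv:1907.01849, 2019.
\bibitem{LuDeSa21} Y.~Lu and C.~De~Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{VHJ22} T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in \emph{NeurIPS}, 2022; extended version arXiv:2301.02151.
\bibitem{Jin21} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' \emph{Journal of the ACM}, 2021.
\bibitem{Kibble76} T.~W.~B. Kibble, ``Topology of cosmic domains and strings,'' \emph{Journal of Physics A}, 1976.
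\bibitem{Bray94} A.~J. Bray, ``Theory of phase-ordering kinetics,'' \emph{Advances in Physics}, 1994.
\bibitem{Fournier77} J.~J.~F. Fournier, ``Sharpness in Young's inequality for convolution,'' \emph{Pacific Journal of Mathematics}, 1977.
\bibitem{BCK05} M.~T. Barlow, T.~Coulhon, and T.~Kumagai, ``Characterization of sub-Gaussian heat kernel estimates on strongly recurrent graphs,'' \emph{Communications on Pure and Applied Mathematics}, 2005.
\bibitem{Keener87} J.~P. Keener, ``Propagation and its failure in coupled systems of discrete excitable cells,'' \emph{SIAM Journal on Applied Mathematics}, 1987.
\bibitem{KKM12} N.~E. Kouvaris, H.~Kori, and A.~S. Mikhailov, ``Traveling and pinned fronts in bistable reaction-diffusion systems on networks,'' \emph{PLoS ONE}, 2012.
\bibitem{YS16} B.~Ying and A.~H. Sayed, ``Information exchange and learning dynamics over weakly connected adaptive networks,'' \emph{IEEE Transactions on Information Theory}, 2016.
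\bibitem{TS25} Y.~Takezawa and S.~U. Stich, ``Scalable decentralized learning with teleportation,'' in \emph{ICLR}, 2025.
\bibitem{LP17} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., AMS, 2017.
\bibitem{NO09} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, 2009.
\bibitem{Ge15} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan, ``Escaping from saddle points -- online stochastic gradient for tensor decomposition,'' in \emph{COLT}, 2015.
\bibitem{JN08} A.~Juditsky and A.~Nemirovski, ``Large deviations of vector-valued martingales in 2-smooth normed spaces,'' arXiv:0809.0813, 2008.
\end{thebibliography}

\end{document}
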